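# How Fast Must a Slowly Time-Varying Network Forget for Consensus to Be Accelerated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized minimization of smooth strongly convex functions over a network that evolves as a Markov chain. Every graph has condition number at most $\chi$, at most $\Delta$ edges change per round, and the mixing time is at most $\tau$. A static network multiplies the communication complexity by $\sqrt\chi$, and an adversarial one by $\chi$. We prove that for Markov networks the optimal factor is $\Delta^{1/3}\tau^{2/3}\sqrt\chi$, up to logarithms, whenever $\Delta\tau^{7/2}\le\chi^{3/4}$. For bounded $\Delta$ we also find the threshold for acceleration: a power of $\chi$ can be saved if and only if $\tau$ is smaller than $\chi$ by a power. At the threshold, the lower bound $\chi^{1-o(1)}$ holds even for a reversible chain in equilibrium that changes at most one edge per round.

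## 1 Introduction

We are concerned with the problem

$$\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which node $i$ of a network has access only to $f_i$ and talks only to its current neighbours. The functions are $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. A single machine reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ steps. Over a network the number of communication rounds is larger by a multiplier, which we call the *network factor*.

### 1.1 Time-Varying Networks

Metelev et al. (2023a) asked whether the accelerated factor $\sqrt\chi$ of static graphs survives when few edges change per round. Their answer is negative in the worst case. Their hard networks follow a long schedule that keeps track of which nodes have received a message.

A network driven by random failures or motion has limited memory and cannot keep such a record indefinitely. We ask how much memory a slowly varying network needs in order to prevent acceleration, measuring memory by the mixing time.

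### 1.2 Related work

The optimal network factor is $\sqrt\chi$ for static graphs (Scaman et al., 2017) and $\chi$ for arbitrarily varying ones (Kovalev et al., 2021). Metelev et al. (2023a) proved the lower bound $\chi^{d/(d+1)}$ for $12(d-1)$ changes per round. They also obtained acceleration when all graphs share a connected *skeleton*. With weighted Laplacians, two changes per round already force the factor $\chi$ (Metelev et al., 2023b).

The closest earlier result is also due to Metelev et al. (2023b), who give the factor $\tilde O(\tau(\sqrt{\bar\chi}+\rho^2/\bar\lambda^2))$ for Markov networks. Here $\bar\chi$ and $\bar\lambda$ are the condition number and spectral gap of the mean Laplacian, and $\rho$ bounds the deviation from that mean. For a non-constant unweighted network of bounded degree this is of order $\tau\bar\chi^2$. Their setting differs from ours: graphs may be disconnected, and a message is a single vector.

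Dvinskikh et al. (2026) accelerate consensus when the normalized Laplacian drifts slowly in norm, or when changes are far apart in time. Both bounds reduce to $\chi$ for unweighted graphs of bounded degree that change in every round.

Markovian evolving graphs were introduced by Avin et al. (2008). The flooding bound of Clementi et al. (2011) uses vertex expansion and gives $O(\chi\log n)$ in our setting. That of Clementi, Silvestri and Trevisan (2011) uses the mixing time, but requires every pair of nodes to be adjacent with positive probability.

### 1.3 Contributions

**Table 1.** Network factors. A tilde hides powers of $\log n$ and $\log\chi$.

| Network | Factor | Reference |
|---|---|---|
| static | $\Theta(\sqrt\chi)$ | Scaman et al. (2017) |
| arbitrary | $\Theta(\chi)$ | Kovalev et al. (2021) |
| adversarial, $\Delta=12(d-1)$ | $\Omega(\chi^{d/(d+1)})$ | Metelev et al. (2023a) |
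| Markov, $\Delta\tau^{7/2}\le\chi^{3/4}$ | $\tilde\Theta(\Delta^{1/3}\tau^{2/3}\chi^{1/2})$ | Theorems 3.2 and 4.2 |
| Markov, $\tau\le\chi$ | $\tilde O(\Delta^{1/3}\tau^{1/6}\chi^{5/6})$ | Theorem 4.2 |
| reversible Markov, $\Delta=1$, $\tau=\lfloor\chi\rfloor$ | $\chi^{1-o(1)}$ | Theorem 3.4 |

Our first result is the optimal joint dependence on $\chi$, $\Delta$ and $\tau$ for rapidly mixing networks. In particular, bounded speed and bounded mixing time give full acceleration, without a skeleton or any independence between links.

The second is a threshold. For bounded $\Delta$, some acceleration remains possible for every mixing time $\chi^\theta$ with $\theta<1$, and no power of $\chi$ can be saved at $\theta=1$.

The third is that an adversary is not needed for the negative answer. The hard network at the threshold satisfies detailed balance and starts in equilibrium.

Section 2 fixes the model. Section 3 states the lower bounds, and Section 4 gives the algorithm and the threshold. Proofs are in the supplementary material.

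## 2 Definitions and Assumptions

The letters $c$ and $C$ denote positive absolute constants. For a function $\phi$ on the nodes, $\bar\phi_U$ is its mean over the set $U$.

### 2.1 Objective Functions

Each $f_i:\ell_2\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa\ge2$. Algorithms start at $0$. A point $x$ is *$\varepsilon$-accurate* if $\|x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $x^*$ solves (1).

### 2.2 Decentralized Communication

Round $k$ uses an undirected graph $G_k$ on a fixed set of $n$ nodes. We write $\chi(G)=\lambda_{\max}/\lambda_{\min}^+$ for the condition number of the unweighted Laplacian of $G$. Put

$$\mathcal E_G(\phi)=\sum_{yz\in E(G)}(\phi(y)-\phi(z))^2.$$

For connected $G$, the eigenvalue $\lambda^+_{\min}$ is the largest $\lambda$ such that $\mathcal E_G(\phi)\ge\lambda\min_a\sum_v(\phi(v)-a)^2$ for all $\phi$. If the maximum degree is $d$, then $d\le\lambda_{\max}\le2d$.

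**Definition 2.1.** A *journey* in rounds $j+1,\dots,k$ is a sequence of nodes $v_j,\dots,v_k$ in which $v_{i-1}$ and $v_i$ are equal or adjacent in $G_i$. It *joins* two sets if it starts in one and ends in the other.

### 2.3 Markov Networks and Slowly-Changing Setup

**Definition 2.2.** Let $\Delta,\tau\ge1$ be integers. A *$(\chi,\Delta,\tau)$-network* is a stationary irreducible Markov chain $(G_k)$ of graphs, with kernel $Q$ and stationary law $\pi$, such that:

1. every state $G$ is connected and has $\chi(G)\le\chi$;
2. consecutive graphs differ in at most $\Delta$ edges;
3. $\|Q^\tau(G,\cdot)-Q^\tau(G',\cdot)\|_{TV}\le1/4$ for all states $G,G'$.

The last condition implies $\|Q^{j\tau}(G,\cdot)-\pi\|_{TV}\le4^{-j}$.

**Example 1.** A static connected graph satisfies the definition with $\Delta=\tau=1$.

**Example 2.** In each round, delete an independent uniformly random edge from a cycle. Then $\Delta=2$ and $\tau=1$. No edge is always present, so there is no connected skeleton.

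## 3 Lower Bounds

### 3.1 First-order Decentralized Algorithms

We use the model of Scaman et al. (2017) and Metelev et al. (2023a). Node $i$ has a memory, initially $\{0\}$. A local step extends it to the span of all $x$, $\nabla f_i(x)$ and $\nabla f_i^*(x)$ with $x$ in the memory. Communication round $k$ extends it to the span of the memories of $i$ and its neighbours in $G_k$.

Any number of local steps is allowed between rounds. The lower bounds hold even if the whole graph sequence is known in advance.

**Definition 3.1.** A network is *$T$-hard* if for all $L\ge2\mu>0$ there are functions $f_i$ with the following property. For every algorithm and every $k$, with probability at least $1/2$, every vector $x$ held after $k$ rounds satisfies

$$\|x-x^*\|^2\ge\exp\Big(-\frac{80(1+k/T)}{\sqrt\kappa}\Big)\|x^*\|^2.$$

On such a network, an $\varepsilon$-accurate point costs $\Omega(T\sqrt\kappa\log\frac1\varepsilon)$ expected rounds once $\varepsilon$ is below an absolute constant.

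### 3.2 Main Results

The first theorem shows that even a short memory is costly.

**Theorem 3.2.** *Let $\chi$ be sufficiently large and $\Delta\tau^{7/2}\le\chi^{3/4}$. There is a $T$-hard $(\chi,\Delta,\tau)$-network with at most $\chi^2$ nodes and degrees at most $6$, where*

$$T=c\,\frac{\Delta^{1/3}\tau^{2/3}\sqrt\chi}{\log^3\chi}.$$

**Corollary 3.3.** *In this range, the worst-case communication complexity is $\tilde\Omega(\Delta^{1/3}\tau^{2/3}\sqrt{\chi\kappa}\log\frac1\varepsilon)$.*

The second theorem shows that a memory of $\chi$ rounds is almost as harmful as an adversary.

**Theorem 3.4.** *For all sufficiently large $\chi$ there is a reversible $T$-hard $(\chi,1,\lfloor\chi\rfloor)$-network with at most $\chi$ nodes and degrees at most $4$, where*

$$T=\chi\exp\big(-C(\log\chi)^{2/3}(\log\log\chi)^{1/3}\big).$$

**Corollary 3.5.** *For any $p<1$, no algorithm solves (1) in $\tilde O(\chi^p\sqrt\kappa\log\frac1\varepsilon)$ expected rounds on all reversible networks that change at most one edge per round.*

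### 3.3 Discussion

Both constructions connect two regions by many parallel *lanes*. At any moment one lane is complete, which keeps the graph well conditioned. It is dismantled before a message can cross it, and a random lane takes over. Idle lanes stay connected through slow *tethers*. A message must therefore either pass through a tether or wait for the same lane to be chosen many times.

The exponents in Theorem 3.2 come from the following count, with logarithms ignored. Put $h$ such stages in series, with tethers of length $\sqrt\chi$. Each stage needs $\sqrt\chi/\tau$ lanes, so $n\approx h\chi/\tau$. In $\tau$ rounds we can replace $w\approx\Delta\tau/h$ parallel edges per stage. The chain of stages then has condition number about $nh/w=\chi h^3/(\Delta\tau^2)$. This allows $h\approx(\Delta\tau^2)^{1/3}$, and the delay is $h\sqrt\chi$.

A static tether cannot be much longer than $\sqrt\chi$. Theorem 3.4 overcomes this by building both lanes and tethers recursively from smaller stages.

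## 4 Accelerated Consensus over Markov Networks

### 4.1 A Forest in Place of the Skeleton

Let $q=\Delta\tau$ and $R=\lceil\sqrt\chi\ln(2n)\rceil$. Give each pair of nodes $e$ the *weight* $\omega_e=\pi(e\notin E(G))$. The weight of a set of pairs is the sum of their weights. Let $H$ be the graph of pairs with $\omega_e\le1/2$.

**Lemma 4.1.** *Every state has at most $4q$ edges outside $H$, and $H$ has weight at most $4q$. Moreover, $H$ contains a spanning forest of at most $4q+1$ rooted trees in which every path to a root has at most $R$ edges and weight at most $1/2$.*

The forest can be computed once from a single state and the edge probabilities.

### 4.2 Exact Averaging by Aggregation and Flooding

**Algorithm 1.** The input is a rooted spanning forest and a vector $x_i$ at each node. Nodes know $n$ and the number of trees.

1. When a node has heard from all its children, it adds their vectors to its own. It sends the sum to its parent in the next round in which that edge is present.
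2. A root labels its sum with its name. In every round, every node forwards all labelled sums it knows.
3. A node that has all labelled sums outputs their total divided by $n$.

**Theorem 4.2.** *Consider a $(\chi,\Delta,\tau)$-network with $\tau\le\chi$, and put*

$$F=\min\big\{(\Delta\tau^2)^{1/3}\chi^{1/2}+\Delta\tau^2,\ \ (\Delta^2\tau)^{1/6}\chi^{5/6}\big\}.$$

*From any initial graph, Algorithm 1 delivers the exact average to all nodes in $O(F\log^4n)$ expected rounds. This holds for the forest of Lemma 4.1, with $O(\Delta\tau)$ vectors per message. It also holds for the forest of singletons, which needs no knowledge of the chain and uses $n$ vectors per message.*

**Corollary 4.3.** *An $\varepsilon$-accurate solution of (1) is found at every node with $O(\sqrt\kappa\log\frac1\varepsilon)$ gradient evaluations per node and $O(F\log^4n\cdot\sqrt\kappa\log\frac1\varepsilon)$ expected rounds. If $\Delta\tau^{7/2}\le\chi^{3/4}$, the optimal communication complexity is therefore*

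$$\tilde\Theta\Big(\Delta^{1/3}\tau^{2/3}\sqrt{\chi\kappa}\,\log\frac1\varepsilon\Big).$$

### 4.3 The Threshold for Acceleration

Fix $\Delta$ and let $\tau=\lfloor\chi^\theta\rfloor$. Define $p(\theta)$ as the infimum of all $p$ such that $\tilde O(\chi^p\sqrt\kappa\log\frac1\varepsilon)$ expected rounds suffice on every $(\chi,\Delta,\tau)$-network. The results above and the upper bound of Kovalev et al. (2021) give the following.

**Corollary 4.4.**

1. *For $0\le\theta\le3/14$, $\ p(\theta)=\frac12+\frac{2\theta}3$.*
2. *For $\theta<1$, $\ p(\theta)\le\frac{5+\theta}6<1$.*
3. *For $\theta\ge1$, $\ p(\theta)=1$, even among reversible networks.*

## 5 Conclusion

For Markov networks with boundedly many changes per round, the mixing time decides whether acceleration can be guaranteed. The factor $\chi^{1/2+o(1)}$ requires mixing time $\chi^{o(1)}$, and some power of $\chi$ can be saved until the mixing time reaches $\chi^{1-o(1)}$. We have not determined $p(\theta)$ for $3/14<\theta<1$. We also leave open whether the logarithms in $n$ can be removed and whether one vector per message is enough.

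# Supplementary material

## A Auxiliary Lemmas

Let $T\ge2$ be an integer. Two node sets are *$T$-separated* if, with probability at least $1-1/T$, no journey in rounds $1,\dots,T-1$ joins them. The first lemma adapts the standard splitting of Nesterov's function (Arjevani and Shamir, 2015; Scaman et al., 2017) to random networks.

**Lemma A.1.** *If $A$ and $B$ are $T$-separated and $|A|=|B|\ge n/6$, then the network is $T$-hard.*

*Proof.* Let $f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4g_i(x)$, where

$$g_i(x)=\begin{cases}(x_1-1)^2+\sum_{l\ge1}(x_{2l}-x_{2l+1})^2,&i\in A,\\ \sum_{l\ge1}(x_{2l-1}-x_{2l})^2,&i\in B,\\0,&\text{otherwise.}\end{cases}$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex. The optimality conditions give $x_l^*=e^{-\eta l}$, where $\cosh\eta=1+\frac{n}{|A|(\kappa-1)}$. Hence $\eta\le5/\sqrt\kappa$. Let $\mathcal K_m$ be the span of the first $m$ coordinate vectors. Every $x\in\mathcal K_m$ satisfies $\|x-x^*\|^2\ge e^{-2\eta m}\|x^*\|^2$.

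Local steps in $A$ preserve $\mathcal K_m$ for odd $m$, those in $B$ preserve it for even $m$, and all others preserve it for every $m$. Let $m_k$ be the least $m$ such that all memories lie in $\mathcal K_m$ just before round $k+1$. Then $m_0\le1$ and $m_{k+1}\le m_k+1$.

Consider a block of $T-1$ rounds in which no journey joins $A$ and $B$, starting at level $m$. Only one of the two sets can create coordinate $m+1$. The other never receives it, so coordinate $m+2$ is not created. By stationarity, the expected increase over any block is at most $2$. Thus $\mathbb Em_k\le3+4k/T$, and $m_k\le6+8k/T$ with probability at least $1/2$. ∎

A *stage* between disjoint node sets $X$ and $Y$ consists of $N$ lanes.

- A lane has $D$ disjoint *cells*, each with an entry set and an exit set.
- A lane has $D+1$ sets of edges called *links*. Link $0$ joins $X$ to the entry of cell $1$. For $0<i<D$, link $i$ joins the exit of cell $i$ to the entry of cell $i+1$. Link $D$ joins the exit of cell $D$ to $Y$.
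- Each cell has its own *tether*, a subgraph attached to $X$ and to one vertex of the cell.

No other edges leave a cell or tether. In each round some lanes are *live*, and only live lanes can have link edges present. A lane is *complete* if all its link edges are present.

**Lemma A.2.** *Suppose that the following hold during an interval of rounds.*

- *(a) A journey through a tether, joining $X$ and the cell, takes at least $\ell$ rounds.*
- *(b) A journey inside a cell that joins entry and exit while the lane is live takes at least $u-1$ rounds.*
- *(c) Among any $\ell$ or fewer consecutive rounds, the live rounds of each lane form a union of at most $D$ intervals, each of at most $u$ rounds.*

*Then every journey in the stage that joins $X$ and $Y$ during this interval takes at least $\ell$ rounds.*

*Proof.* The hypotheses are invariant under time reversal, so suppose that a shorter journey goes from $X$ to $Y$. Trim it so that it meets $X\cup Y$ only at its ends. By (a), it begins with link $0$ of some lane. It then stays in that lane and its tethers. Replace each excursion into a tether by waiting at the attachment vertex.

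Let $k_0<\dots<k_D$ be the rounds in which it first crosses links $0,\dots,D$. By (c), some $k_{i-1}$ and $k_i$ lie in the same interval. Strictly between these rounds the journey crosses cell $i$. It does so in at most $u-2$ rounds while the lane is live, contradicting (b). ∎

## B Proof of Theorem 3.2

There is $\gamma\in(0,1]$ such that for every even $m\ge4$ some $3$-regular graph on $m$ vertices is connected with $\lambda_{\min}^+\ge\gamma$ (Friedman, 2008). We call these graphs *expanders*.

**Parameters.** An absolute integer constant $C_0$ is fixed below. Let $D=\lceil4\log_2\chi\rceil$. If $\tau\ge2C_0$, put $t=\lfloor\tau/C_0\rfloor$ and $u=C_0tD$. Otherwise put $t=u=1$. With a small absolute constant $c_1$, set

$$h=\Big\lfloor\frac{(\Delta t^2)^{1/3}}{D^2}\Big\rfloor,\qquad w=\Big\lceil\frac{h^2}t\Big\rceil,\qquad \ell=\Big\lfloor\frac{c_1\sqrt\chi}D\Big\rfloor,\qquad N=\Big\lceil\frac{2\ell}t\Big\rceil.$$

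If $h=0$, the claimed $T$ is $o(\sqrt\chi)$. It is then enough to apply Lemma A.1 to the two end thirds of a static path with $3\lfloor\sqrt\chi/6\rfloor$ nodes. So assume $h\ge1$.

The hypothesis gives $th^2\le\sqrt\chi/D^4$ and $t^2\le\chi^{3/7}$. For large $\chi$ it follows that

$$4u^2w\le4C_0^2D^2(th^2+t^2)\le\ell,\tag{2}$$

$$3h(D+1)w\le3(D+1)(h^3/t+h)\le\Delta t/2.\tag{3}$$

**The graphs.** Take expanders $X_0,\dots,X_{3h}$, each with $m=2ND\ell$ nodes. Place a stage between each pair $X_{i-1},X_i$.

A cell is a sequence of $u$ expanders with $4uw$ nodes each, in which consecutive ones are joined by perfect matchings. The first is the entry and the last is the exit. A link is a matching of $w$ edges. A tether is a path of $\ell$ edges.

In each $X_i$, reserve a set of $w$ nodes for the links on each side and a separate node for each tether. All degrees are at most $6$. By (2), a cell and its tether contribute at most $2\ell$ nodes. Hence

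$$n\le(6h+1)m=O(hD\ell^2/t),$$

which is at most $\chi^2$.

**The dynamics.** From now on, lane $a$ means the $a$-th lanes of all stages together. It is live when any of its link edges is present.

If $t=1$, then in each round an independent uniformly chosen lane is complete and no other is live. The mixing time is $1$, and by (3) at most $\Delta$ edges change.

If $t\ge2$, use (3) to split the link edges of each lane into at most $t$ nonempty ordered batches of at most $\Delta$ edges. The chain is *at rest in $a$* if lane $a$ is complete and no other lane is live. It moves as follows.

1. At rest in $a$, toss a coin with heads probability $1/t$. On heads, draw a uniform lane $a'$.
2. If $a'\ne a$, insert the batches of $a'$ in order, one per round.
3. When both lanes are complete, choose one by a fair coin and delete its batches in order, one per round.

A lane being inserted has an initial run of its batches, and a lane being deleted has a final run. So the graph determines the state, and the graphs form a Markov chain.

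Imagine that the first coin is tossed in every round. With probability $(1-1/t)^{5t-1}\ge4^{-5}$, the next $5t$ tosses contain exactly one head, and it is among tosses $2t+1,\dots,3t$. Therefore, from any state and for any lane $a$,

$$\mathbb P(\text{at rest in }a\text{ after }5t\text{ steps})\ge\frac{4^{-5}}{2N}.$$

We can thus fix $C_0$ so that the mixing time is at most $C_0t\le\tau$, and so that from any state a given lane stays live for the next $C_0t$ steps with probability at most $1/2$.

**Separation.** Conditions (a) and (b) of Lemma A.2 always hold. For $t\ge2$, condition (c) can fail only if a lane stays live for $u$ consecutive steps, or becomes live $D$ times within $\ell$ rounds. Fix the lane and the starting round. The first event has probability at most $2^{-D}$. The second has probability at most $\binom\ell D(tN)^{-D}\le2^{-D}$. For $t=1$, the latter estimate bounds the probability of $D$ live rounds among $\ell$.

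So (c) holds in rounds $1,\dots,h\ell$ except with probability $2Nh\ell\,2^{-D}\le1/(h\ell)$. Put $A=X_0\cup\dots\cup X_h$ and $B=X_{2h}\cup\dots\cup X_{3h}$. These sets have equal size, at least $n/6$. A journey joining them crosses $h$ stages in succession, so they are $h\ell$-separated.

**Condition number.** Fix a state and a function $\phi$, and write $\mathcal E$ for its energy. If a perfect matching $M$ joins $U$ to $U'$, and if $U$ lies in an expander $Z$, then respectively

$$|U|(\bar\phi_U-\bar\phi_{U'})^2\le\mathcal E_M(\phi),\qquad |U|(\bar\phi_U-\bar\phi_Z)^2\le\gamma^{-1}\mathcal E_Z(\phi).$$

Follow a complete lane from $X_0$ to $X_i$ using these two kinds of steps. Each stage needs $3D+3$ steps with $|U|=w$ and $D(u-1)$ steps with $|U|=4uw$. Each edge is used at most twice. The Cauchy–Schwarz inequality gives

$$(\bar\phi_{X_i}-\bar\phi_{X_0})^2\le\frac{6h(4D+3)}{\gamma w}\,\mathcal E.$$

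Let $P$ be a cell together with its tether, attached at $z\in X_i$. It is connected and has at most $2\ell$ nodes besides $z$. Hence $\sum_{v\in P}(\phi(v)-\phi(z))^2\le4\ell^2\mathcal E_P(\phi)$. The attachment nodes are distinct, so their squared deviations from $\bar\phi_{X_i}$ sum to at most $\gamma^{-1}\mathcal E_{X_i}(\phi)$. Combining these estimates,

$$\sum_v(\phi(v)-\bar\phi_{X_0})^2\le C\Big(\ell^2+\frac{nhD}w\Big)\mathcal E\le C'D^2\ell^2\,\mathcal E,$$

where we used $tw\ge h^2$. Since $\lambda_{\max}\le12$, every state has condition number at most $\chi$ if $c_1$ is small enough.

Finally, $h\ell\ge c(\Delta\tau^2)^{1/3}\sqrt\chi/\log^3\chi$, and Lemma A.1 completes the proof. ∎

## C Proof of Theorem 3.4

For a large integer $b$, put

$$D=b^4,\quad K=D^7,\quad h=K^b,\quad g=h^b,\quad N=D^5h,$$

$$\Lambda=hK,\quad J=b^2,\quad r_0=K^J,\quad Z=4g^2K^J.$$

Note that $ND=\Lambda/D\le g$ and $g^2\le\Lambda^{2b-1}$.

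**Wires.** For $1-2b\le j\le J$ and a multiple $r$ of $r_0$, we define a *wire* $W_j(r)$ with a left and a right terminal. For $j\le0$ it is a path of $r$ edges. For $j\ge1$ it is the following stage, with $N$ lanes of $D$ cells.

- $X$ consists of the left terminal and a path of $ND$ further nodes attached to it. The set $Y$ is the right terminal.
- Each cell is a copy of $W_{j-1}(r)$, with its terminals as entry and exit. Each link is one edge.
- Each tether consists of $g$ copies of $W_{j-2b}(gr)$, called *segments*, joined in series by edges. Two more edges attach it to its own node of the path in $X$ and to the exit of its cell.

**Switches.** Each wire with $j\ge1$ has a *switch*. Its state is a vertex of the graph $\Sigma$ obtained from the complete graph on the $N$ lanes by replacing each edge with a path of $2(D+1)$ edges.

At the branch vertex $a$, exactly the links of lane $a$ are present. For $a<a'$, moving along the path from $a$ to $a'$ first inserts the links of $a'$ one by one and then deletes those of $a$ one by one. A lane is live if one of its links is present. Thus some lane is always complete, at most two are live, and the graph determines the state of every switch.

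**The network.** Take $W_J(r_0)$, and let $M$ be its number of nodes. Attach to each terminal, by one edge, the root of a balanced binary tree with $M$ nodes. Call the trees $A$ and $B$. All degrees are at most $4$.

The outermost wire always *runs*. A segment runs exactly when its parent wire runs. A cell runs exactly when its parent wire runs and its lane is live. A switch runs when its wire does. The switch of $W_j(r)$ has *rate* $p=D^4/u$, where $u=h^{j-1}r$.

In each round at most one running switch is selected, each with probability equal to its rate. The selected switch takes one step of the simple random walk on $\Sigma$, which changes one edge. Part (iv) below shows that the rates sum to at most $1/2$.

Whether a switch runs does not depend on its own state. Hence the product of the degree-proportional measures on $\Sigma$ satisfies detailed balance. We start the chain from this measure.

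**Lemma C.1.** *In every state of $W_j(r)$, with left terminal $o$:*

- *(i) there are at most $r\Lambda^{j+2b}$ nodes;*
- *(ii) the terminals are at distance at most $K^{\max(j,0)}r$;*
- *(iii) $\sum_v(\phi(v)-\phi(o))^2\le4Zr^2\Lambda^{j+2b}\,\mathcal E(\phi)$ for all $\phi$;*
- *(iv) the rates of its running switches sum to at most $K^j/(2r)$.*

*Proof.* All claims are clear for $j\le0$. We use induction for $j\ge1$.

(i) The number of nodes is at most

$$2+ND\big(1+r\Lambda^{j+2b-1}+g^2r\Lambda^j\big)\le4ND\,r\Lambda^{j+2b-1}\le r\Lambda^{j+2b}.$$

(ii) A complete lane contains a path between the terminals of length at most $DK^{j-1}r+D+1\le K^jr$.

(iii) The *anchor* of a node is the left terminal of the cell or segment containing it. Nodes of $X\cup Y$ are their own anchors. By (ii), every anchor is within distance

$$ND+g(K^Jgr+1)+1+K^Jr\le Zr$$

of $o$. For both cells and segments, the constant in (iii) is at most $4Zr^2\Lambda^{j+2b-1}$. Split each difference $\phi(v)-\phi(o)$ at the anchor of $v$. This gives the constant $8Zr^2\Lambda^{j+2b-1}+2Zr^2\Lambda^{j+2b}$, which is small enough.

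(iv) The wire's own switch, its running cells and its segments contribute at most

$$\frac{D^4}r+\frac{2DK^{j-1}}r+\frac{ND\,gK^{j-2b}}{gr}.$$

Each term is at most $K^j/(Dr)$. ∎

Every node of $A\cup B$ is within distance $Zr_0$ of the left terminal, and $\lambda_{\max}\le8$. So every state has condition number at most

$$48Zr_0^2\Lambda^{J+2b}=192K^{b^3+8b^2+2b}\le\chi_b,\qquad\text{where }\chi_b=K^{b^3+9b^2}.$$

Also $n=3M\le\chi_b$.

**Lemma C.2.** *The sets $A$ and $B$ are $T_b$-separated, where $T_b=K^{b^3}$.*

*Proof.* Fix a copy of $W_j(r)$ with $j\ge1$, a lane $a$ and a starting round. We bound two bad events.

The first is that the wire runs and the lane stays live for $u$ consecutive steps. While the lane is live, the distance of the switch from $a$ moves as a reflected simple random walk. The lane dies when this distance reaches $2(D+1)$. In expectation this takes at most $4(D+1)^2$ moves, hence at most $4(D+1)^2/p\le u/(2D)$ running rounds. Markov's inequality on $D$ blocks of $u/D$ steps bounds the probability by $2^{-D}$.

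The second is that the lane becomes live $D$ times within $hu$ rounds. A lane becomes live only by a move from another branch vertex. This has conditional probability at most $p/(N-1)$ per round. So the event has probability at most $(hup/(N-1))^D\le2^{-D}$.

There are at most $n$ lanes in total, and $\log_2(2nT_b^2)=O(b^3\log b)<D$ for large $b$. With probability at least $1-1/T_b$, no bad event starts in rounds $1,\dots,T_b$.

Assume this. We claim that within these rounds, a journey inside a copy of $W_j(r)$ that joins its terminals while the copy runs takes at least $h^jr$ rounds. This is clear for $j\le0$. For $j\ge1$, apply Lemma A.2 with $\ell=hu=h^jr$. By induction, a tether takes at least $g\cdot h^{j-2b}gr=\ell$ rounds, and a live cell takes at least $u$. Condition (c) holds because no bad event occurs.

The claim for the outermost wire proves the lemma, since $h^Jr_0\ge T_b$. ∎

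**Lemma C.3.** *The chain is irreducible and has mixing time at most $\chi_b$.*

*Proof.* Fix a switch inside a copy $W$ of $W_j(r)$. We first show that, from any state, $W$ runs for at most $(hK^2)^jr$ expected rounds before this switch is selected. For the switch of $W$ itself, the expectation is $1/p\le u$. For a switch inside a segment, the bound follows directly by induction.

Now let the switch lie in a cell of lane $a$, and put $\sigma=(hK^2)^{j-1}r\ge u$. By induction, the cell runs for at most $\sigma$ expected rounds before the selection. In that time the lane dies at most $p\sigma$ times in expectation.

The switch of $W$ reaches a new branch vertex within $4(D+1)^2$ expected moves. From a branch vertex, the next one is uniform among the other $N-1$. So each dead period lasts at most $4N(D+1)^2/p\le Nu$ running rounds of $W$ in expectation. The total is at most $\sigma+Nu(1+p\sigma)\le hK^2\sigma$, as claimed. In particular, every switch is selected within $K^{b^3+3b^2}$ expected rounds.

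Couple two copies of the chain as follows. A switch that runs and has the same state in both copies is selected in both or in neither, and makes the same move. All other selections occur on disjoint events, which is possible by Lemma C.1(iv).

Call a switch *settled* if the copies agree on it and on the switches of all enclosing wires. A settled switch stays settled. Once the enclosing switches are settled, the two states of a switch move one at a time until they meet.

Two simple random walks on a connected graph with $v$ vertices, moved one at a time in any order, meet after $O(v^3)$ expected moves (Coppersmith et al., 1993). Here $v\le K^{2b+2}$, and switches are nested at most $J$ deep. So from any pair of states, a given switch settles within $O(JK^{b^3+3b^2+6b+6})$ expected rounds.

Repeating $O(\log n)$ times and taking a union bound, all switches settle within $K^{b^3+4b^2}$ rounds with probability at least $3/4$. This bounds the mixing time. It also shows that the stationary law is unique. That law has full support, so the chain is irreducible. ∎

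Given $\chi$, take the largest $b$ with $\chi_b\le\chi$. Then $\log\chi=\Theta(b^3\log b)$ and

$$\log(\chi/T_b)\le\log(\chi_{b+1}/T_b)=O(b^2\log b)=O\big((\log\chi)^{2/3}(\log\log\chi)^{1/3}\big).$$

Lemma A.1 completes the proof. ∎

## D Missing Proofs from Section 4

### D.1 Proof of Lemma 4.1

Any two states have a common possible successor after $\tau$ steps, so they differ in at most $2q$ edges. Hence every state $G$ has weight $\mathbb E_{G'\sim\pi}|E(G)\setminus E(G')|\le2q$. In particular, it has at most $4q$ edges outside $H$. Averaging over $G$ gives $\sum_e(1-\omega_e)\omega_e\le2q$, so $H$ has weight at most $4q$.

A connected graph with condition number at most $\chi$ has diameter at most $\lfloor\frac12\sqrt\chi\ln(2n)\rfloor+1\le R$ (Chung et al., 1994). Take a breadth-first tree of any state and process its edges from the leaves upward. Delete an edge if it is the top edge of a surviving downward path of weight more than $1/2$. These paths are edge-disjoint, so at most $4q$ edges are deleted. What remains is the required forest. ∎

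### D.2 Travel along H

**Lemma D.1.** *Take at most $n$ paths in $H$, each with at most $r$ edges and weight at most $\omega$. From any state, the expected time until each has been traversed by a journey is $O((r+\tau+\tau\omega)\log n)$.*

*Proof.* Greedily split each path into at most $4\omega+1$ pieces of weight at most $1/2$. An attempt at a piece waits $\tau$ rounds and then succeeds if its edges are present in successive rounds, in order. Under the stationary law, a union bound gives success probability at least $1/2$. Given the past, the probability is therefore at least $1/4$.

Allot $\lceil12\ln(2n)\rceil$ attempts to each piece of a path in turn. There are at most $n^2$ pieces in total, so with probability at least $1/2$ each has a success. On failure, start again. ∎

### D.3 Epochs of Flooding

Flood a message from one node. An *epoch* starts with an informed set $U_0$ and ends when more than $s/2$ new nodes are informed, where $s=\min(|U_0|,n-|U_0|)$. After $O(\log n)$ epochs every node is informed.

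We bound epochs using test functions, in the manner of Alon and Milman (1985). Suppose that $\phi$ equals $a$ on $U_0$ and vanishes outside a set of at most $|U_0|+s/2$ nodes. Then it equals $a$ on at least $s$ nodes and $0$ on at least $s/2$ nodes. For every state $G$ with maximum degree $d$, we have $\lambda_{\min}^+\ge d/\chi$, and so

$$\mathcal E_G(\phi)\ge\frac{d\,s\,a^2}{3\chi}.\tag{4}$$

Applying (4) to the indicator of the informed set shows that every round informs at least $s/(3\chi)$ nodes. So an epoch lasts $O(\chi)$ rounds. By connectivity, it also lasts at most $s$ rounds.

### D.4 The Bound for Rapid Mixing

**Lemma D.2.** *Let $T=(q\tau)^{1/3}\sqrt\chi$. From any state, an epoch lasts $O((T+q\tau)\log^2n)$ expected rounds.*

*Proof.* By the two bounds just noted, we may assume $\tau\le\sqrt\chi$ and $s\ge T$. Put

$$r=\min\big\{2R,\ \big\lceil T\sqrt{s/(q\chi)}\,\big\rceil\big\}.$$

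Since $T\sqrt{s/(q\chi)}\ge(\tau\sqrt\chi)^{1/2}\ge\tau$, we have $r\ge\tau$. Let $B(U)$ be the set of nodes within distance $r$ of $U$ in $H$. A graph *respects* $U$ if it has no edge from $U$ to the complement of $B(U)$.

We maintain a set $U$ of informed nodes, initially $U_0$, and repeatedly apply the first rule that fits.

1. If $|B(U)|>|U_0|+s/2$, wait until $B(U)$ is informed and stop. The epoch is over by then.
2. *Ball step.* If a $\pi$-random graph respects $U$ with probability at least $1/2$, wait until $B(U)$ is informed and replace $U$ by it.
3. *Seed step.* Wait for a graph that does not respect $U$. It passes the message to a node outside $B(U)$. Add one such node, called a *seed*, to $U$.

**Seed steps.** Each takes at most $4\tau$ expected rounds. Seeds are at $H$-distance more than $r$ from each other and from $U_0$. If $r=2R$, each tree of Lemma 4.1 contains at most one seed, so there are at most $4q+1$ seeds.

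Suppose $r<2R$. The $H$-balls of radius $\lfloor r/2\rfloor$ around the seeds are disjoint and avoid $U_0$. Each has at least $r/2$ nodes unless it is a whole component of $H$, and $H$ has at most $4q+1$ components. By rule 1, there are at most $s/r+4q+2$ seeds. Moreover $s\le r^2q\chi/T^2$, so

$$\tau s/r\le2Rq\tau\chi/T^2=O(T\log n).$$

In both cases the seed steps take $O(T\log n+q\tau)$ expected rounds.

**Ball steps.** Suppose there are $h$ of them, starting from sets $U_1,\dots,U_h$. Then $B(U_i)\subseteq U_{i+1}$. By averaging, some state $G$ respects $U_i$ for all $i$ in a set $I$ of size at least $h/2$. Define

$$\phi=\sum_{i\in I}\phi_i,\qquad\phi_i(v)=\max\{0,\,1-\operatorname{dist}_H(v,U_i)/r\}.$$

If $\phi_i$ varies along an edge of $H$, then both ends lie in $B(U_i)$ and they do not both lie in $U_i$. This can hold for only one $i$. So $\phi$ varies by at most $1/r$ along the edge, and only if an end lies in $B(U_h)\setminus U_0$.

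Now take an edge of $G$ outside $H$. Let $i\in I$ be the first index for which an end lies in $B(U_i)$. For the next index $i'\in I$, that end lies in $U_{i'}$. Since $G$ respects $U_{i'}$, both ends lie in $B(U_{i'})$. Thus only $\phi_i$ and $\phi_{i'}$ can vary along the edge.

It follows that $\mathcal E_G(\phi)\le ds/(2r^2)+16q$. By (4) with $a=|I|$,

$$h^2\le\frac{6\chi}{r^2}+\frac{192\,q\chi}s,\qquad\text{so}\qquad hr=O(T).$$

Apply Lemma D.1 to shortest paths from $U$ to the nodes of $B(U)$. Their edges lie inside $B(U)$ but not inside $U$. These edge sets are disjoint for different steps, so their weights sum to at most $4q$. The ball steps and the final wait therefore take

$$O\big(((h+1)r+q\tau)\log n\big)=O\big((T+q\tau)\log^2n\big)$$

expected rounds. ∎

### D.5 The Bound for Slow Mixing

A *window* is a sequence of consecutive graphs. For a window $W$, let $W(S)$ be the set of nodes reached by journeys from $S$. The next lemma says that a slowly varying network cannot keep many sources apart while few nodes are reached.

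**Lemma D.3.** *Let $W$ have $2\ell$ rounds, let $S\ne\emptyset$, and let $(z_i)$ be a finite family of nodes outside $S$. Call $i$ lonely if $z_i\notin W(S\cup\{z_j:j\ne i\})$. If the flood from $S$ and all $z_i$ reaches $g$ nodes outside $S$, then at most $2\Delta+2g/\ell$ indices are lonely.*

*Proof.* Let $C_i(t)$ be the set of nodes reached within $t$ rounds from $z_i$, but not from $S$ or any $z_j$ with $j\ne i$. These sets are disjoint. Over all $i$ and $t$, a node enters such a set at most once and leaves at most once.

Fix a lonely $i$ and an even $t<2\ell$. The set $C_i(t)$ contains $z_i$ and misses $S$. So round $t+1$ has an edge $yy'$ with $y\in C_i(t)$ and $y'\notin C_i(t)$. Either $y'$ enters $C_i(t+1)$, or it has been reached from another source by then. In the latter case, either $y\notin C_i(t+2)$ or the edge is deleted before round $t+2$.

There are at most $2g$ entries and exits. There are at most $\Delta\ell$ such deletions, each counted for at most two indices. So $\ell$ times the number of lonely indices is at most $2g+2\Delta\ell$. ∎

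**Lemma D.4.** *Let $\delta=\Delta^2\tau/\chi$. From any state, an epoch lasts $O(\chi\delta^{1/6}\log^2n)$ expected rounds.*

*Proof.* We may assume $\delta\le1$ and $\Delta\le n^2$.

**Case 1: $s\ge6\chi\Delta\delta^{-1/6}$.** Let $t=\lfloor\delta^{-1/6}\rfloor$. Consider $t$ rounds during which the epoch does not end and the informed set $S$ gains $g$ nodes. The edges common to these rounds form a temporary skeleton, which omits at most $\Delta t$ edges of the first graph.

Apply (4) to that graph and $\phi=\max\{0,1-\operatorname{dist}(\cdot,S)/t\}$, with distance measured in the temporary skeleton. We obtain $s/(3\chi)\le g/t^2+\Delta t$, so $g\ge t^2s/(6\chi)$. The epoch lasts at most $3\chi/t+t=O(\chi\delta^{1/6})$ rounds.

**Case 2: $s<6\chi\Delta\delta^{-1/6}$.** Put

$$h=\big\lceil\sqrt{6\chi/\tau}\,\big\rceil,\qquad m=s/h,\qquad\ell=\lceil\sqrt{m\tau}\,\rceil,\qquad N=\lceil20\Delta+40m/\ell\rceil.$$

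Let $S$ be the current informed set. We maintain a reference set $U\subseteq S$, initially $U_0$. For an independent stationary window $W$ of $\tau$ rounds, let $Y=W(U)\setminus S$. Until the epoch ends, repeat the following.

- If $\mathbb P_W(Y=\emptyset)\ge1/2$, *reset* $U$ to $S$. This takes no time.
- Otherwise perform a *sweep*. Let $N$ windows $W_1,\dots,W_N$ of $\tau$ rounds pass, followed by a window $W^*$ of $2\ell$ rounds. Precede each window by $\tau\lceil\log_4(100(N+1))\rceil$ further rounds.

*There are at most $h$ resets.* Suppose there are $h'$, and the $i$-th replaces $U_i$ by $U_{i+1}$. By averaging, some window $W$ satisfies $W(U_i)\subseteq U_{i+1}$ for all $i$ in a set $I$ of size at least $h'/2$.

Let $U_i^k$ be the set reached from $U_i$ in the first $k$ rounds of $W$. Since $|U_{h'+1}\setminus U_0|\le s/2$, there is $k\in\{1,\dots,\tau\}$ with

$$\sum_{i\in I}|U_i^k\setminus U_i^{k-1}|\le\frac s{2\tau}.$$

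Let $\phi$ be the sum of the indicators of $U_i^{k-1}$ over $i\in I$. An edge of the $k$-th graph that leaves $U_i^{k-1}$ ends in $U_i^k\subseteq U_{i+1}$. So each edge leaves at most one of these sets, and the energy of $\phi$ is at most $ds/(2\tau)$. Now (4) gives $h'^2\le6\chi/\tau$.

*Each sweep makes progress.* Let $S'$ be the informed set after the sweep. With the convention $0/0=0$, define

$$P=\mathbf 1\{|S'\setminus S|\ge m\}+\mathbb E_W\frac{|Y\cap S'|}{|Y|}.$$

We claim that $\mathbb EP\ge1/6$, given the past. The joint law of the $N+1$ windows is within $1/100$ in total variation of that of independent stationary windows. Assume first that they are independent and stationary, and let $W_0$ be one more independent stationary window of $\tau$ rounds.

For $0\le i\le N$, choose $z_i$ uniformly from $W_i(U)\setminus S$, and omit it if this set is empty. The family $(z_i)$ is exchangeable and independent of $W^*$. Also

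$$S''=W^*(S\cup\{z_1,\dots,z_N\})\subseteq S'.$$

Let $\alpha=\mathbb P(|S''\setminus S|\ge m)$. The flood from $S$ and all $z_i$ is the union of the flood without $z_0$ and the flood without $z_N$. So it has at most $2m$ new nodes with probability at least $1-2\alpha$. In that event, Lemma D.3 leaves at most $N/10$ lonely indices.

By exchangeability, index $0$ is lonely with probability at most $2\alpha+1/10$. The node $z_0$ exists with probability more than $1/2$, so $\mathbb P(z_0\in S'')\ge2/5-2\alpha$. Hence

$$\alpha+\mathbb P(z_0\in S'')\ge1/5.$$

For the true windows the left side is at least $1/5-2/100>1/6$, and it is a lower bound for $\mathbb EP$.

*The total progress is bounded.* Over the epoch, the indicator terms sum to at most $s/(2m)+1\le h+1$. The potential $\mathbb E_W\ln(1+|Y|)$ lies in $[0,\ln n]$. A sweep lowers it by at least $\mathbb E_W[|Y\cap S'|/(1+|Y|)]$, which is at least half the second term of $P$. It increases only at resets, so the second terms sum to at most $2(h+1)\ln n$.

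The expected number of sweeps is therefore $O(h\log n)$. Each lasts $O((\Delta\tau+\sqrt{m\tau})\log n)$ rounds. To finish, note that

$$h\Delta\tau=O(\chi\delta^{1/2}),\qquad h\sqrt{m\tau}=\sqrt{sh\tau}=O(\chi\delta^{1/6}).$$

Since $\delta\le1$, both are $O(\chi\delta^{1/6})$. ∎

### D.6 Proof of Theorem 4.2 and Corollary 4.3

By Lemmas D.2 and D.4, flooding from any node and any state takes $O(F\log^3n)$ expected rounds. By Markov's inequality, it succeeds with conditional probability at least $1/2$ in each block of twice that length. A union bound over sources shows that all floods finish within $O(F\log^4n)$ expected rounds. This proves the theorem for the forest of singletons.

For the forest of Lemma 4.1, aggregation is complete once every path to a root has been traversed by a journey. By Lemma D.1 this takes $O((R+\tau)\log n)$ expected rounds. That is $O(F\log^2n)$, because $F\ge\max(\sqrt\chi,\tau)$. A message carries at most $4q+1$ labelled sums and one partial sum. This proves Theorem 4.2.

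For the corollary, every node runs the fast gradient method (Nesterov, 2004) on $f$, restarted every $O(\sqrt\kappa)$ steps so that each run halves the squared distance to $x^*$. Each gradient of $f$ is computed exactly by Algorithm 1, so all nodes have the same iterates.

A node begins its next call as soon as it finishes the current one, and keeps forwarding the sums of the previous call. Older sums are unnecessary, since a call cannot finish anywhere until every node has begun it. Starting early can only help, so Theorem 4.2 bounds the expected time between the completions of successive calls.

Finally, $\Delta\tau^{7/2}\le\chi^{3/4}$ implies $F\le2(\Delta\tau^2)^{1/3}\sqrt\chi$, which matches Theorem 3.2 up to logarithms. ∎
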